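\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}

\title{Three Chemical Potentials: Failure of the Toda Lattice Equation\\
and the Complexity of the Finite Volume QCD Partition Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The QCD partition function in the $\epsilon$ domain (class AIII) and the ergodic $\sigma$ model of the Hatano-Nelson problem (class A) are determinants when the flavors are shared between two chemical potentials. This is the origin of the Toda lattice equation of Splittorff and Verbaarschot. We determine the cost of a third chemical potential. For any three distinct rational values, with the individual masses and the overall coupling as input, the evaluation of either integral to a prescribed number of digits is \#P-hard. The cost is governed by the number $k$ of flavors at the least populated value. If $s$ is the size of the input, including the number of digits, and the masses and the coupling are bounded, determinants give an algorithm with running time $s^{O(k+1)}$. The exponential time hypothesis excludes running time $f(k)s^{o(k)}$. In the proof, the masses of two groups of flavors encode a graph, and the $k$ remaining flavors count independent sets in it. Two further results need no complexity hypothesis. At zero topological charge, a single flavor at a third chemical potential violates the Toda lattice equation at first order in the coupling. With four flavors and generic masses, the partition function is not a finite sum of determinants of the type found for two chemical potentials.
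\end{abstract}

\section{Introduction}

In a box that is small compared with the Compton wave length of the pions and large compared with all other scales, the QCD partition function reduces to an integral over the constant mode of the Goldstone field \cite{GL,TV}. For $n$ flavors with masses $M=\diag(m_f)$ and chemical potentials $B=\diag(B_f)$, at topological charge $\nu\ge0$, it reads
\begin{equation}\label{Z}
Z=\int_{U(n)}dU\,{\det}^\nu U\;e^{H(U)+gT(U)},\qquad
H=\tfrac12\Tr M(U+U^\dagger),\quad T=-\tfrac14\Tr[U,B][U^\dagger,B].
\end{equation}
Masses are measured in units of $1/\Sigma V$, the coupling is $g=F_\pi^2V$, and invariant measures have total mass one. For even $n$, the same exponential can be integrated over the traceless Hermitian unitary matrices,
\begin{equation}\label{ZA}
\cZ=\int_{U(n)/[U(n/2)\times U(n/2)]}dQ\;e^{H(Q)+gT(Q)} .
\end{equation}
This is the ergodic $\sigma$ model of a disordered system in an imaginary vector potential \cite{E,FKS}. We refer to (\ref{Z}) as class AIII and to (\ref{ZA}) as class A.

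Splittorff and Verbaarschot \cite{SV} found that both integrals are determinants of derivatives when half of the flavors have chemical potential $\mu$ and the other half $-\mu$, with one mass for each half. These determinants obey a Toda lattice equation. Its replica limit, a method that grew out of \cite{Kan,SV03}, gave them the quenched microscopic Dirac spectrum at nonzero chemical potential. Akemann, Fyodorov and Vernizzi \cite{AFV} extended the determinant formula for (\ref{Z}) to arbitrary masses and arbitrary numbers of flavors of the two kinds. The Toda lattice equation survives the addition of dynamical quarks at one of the two values \cite{AOSV}, and two imaginary chemical potentials are solvable as well \cite{ADOS}. All these solutions stop at two values. Basile and Akemann \cite{BA}, whose equivalence between (\ref{Z}) and random matrix theory holds for any number of values, note this restriction explicitly.

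A third value arises naturally. Isospin QCD with a strange quark has the values $(\mu,-\mu,0)$. So does the replicated generating function for the spectrum of the Dirac operator at chemical potential $\mu$, if the gauge fields are generated with sea quarks at zero chemical potential. We ask how far the determinant formulas can be carried in this direction.

To exclude formulas of an unspecified shape, one has to bound the effort of evaluating the integral by any method. We therefore fix three distinct rational numbers $\mu_1,\mu_2,\mu_3$, the symmetry class, and $\nu$. An instance of the \emph{evaluation problem} consists of the numbers $n_a$ of flavors with $B_f=\mu_a$, rational masses $m_f\in[0,1]$, a rational $g\in[0,1]$, and a positive integer $p$. The task is to compute the partition function with error at most $2^{-p}$. We put
\[
s=n+p+(\text{bit length of the masses and of }g),\qquad k=\min(n_1,n_2,n_3).
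\]
The case $k=0$ is that of two chemical potentials. The exponential time hypothesis (ETH) \cite{IP} asserts that, for some $\delta>0$, 3-SAT in $j$ variables cannot be decided in time $O(2^{\delta j})$. Our main result is the following.

\begin{theorem}\label{main}
For any three distinct rational chemical potentials, in class A and in class AIII at any fixed $\nu\ge0$:
\begin{enumerate}
\item[(a)] The evaluation problem can be solved in time $s^{O(k+1)}$.
\item[(b)] It is \#P-hard under polynomial time Turing reductions.
\item[(c)] If ETH holds, it cannot be solved in time $f(k)\,s^{o(k)}$ for any computable function $f$.
\end{enumerate}
\end{theorem}

Thus the determinant method extends to a bounded number of flavors at a third value, and under ETH the exponent of its cost is optimal up to a constant factor. Part (b) also restricts the possible formulas. Unless all problems in \#P can be solved in polynomial time, the partition function is not a sum of polynomially many determinants or Pfaffians of polynomial size with efficiently computable entries and prefactors. The lower bounds use nondegenerate masses and high precision. They make no statement about Monte Carlo estimates to a few digits.

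We know of no earlier lower bound for (\ref{Z}) or (\ref{ZA}). The closest results of this type are the hardness of Littlewood-Richardson coefficients \cite{Nar} and of certain monomial symmetric polynomials \cite{CLS}. Our proof first isolates the expansion around one saddle point, which is a complex matrix model with two external fields similar to that of \cite{LSZ}. The masses of the second group of flavors then act as an arbitrary potential for the other flavors. To program this potential we borrow a device of Bl\"aser and Jindal \cite{BJ}. The decisive step is the calculation of a one-loop determinant. With two chemical potentials it is a Vandermonde determinant. With three it also has a Cauchy-type denominator, and this denominator can encode the edges of a graph.

We begin in section \ref{sec:one} with two simple cases in which only one flavor has the third chemical potential. They already show, with no complexity hypothesis, that the Toda lattice equation and the determinant structure are lost. Theorem \ref{main}(a) is proved in section \ref{sec:upper}, and parts (b) and (c) in section \ref{sec:lower}. Section \ref{sec:conc} contains our conclusions. Two technical reductions are carried out in appendices \ref{app:A} and \ref{app:B}.

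\section{One Flavor at a Third Chemical Potential}\label{sec:one}

We first collect three representations that are used throughout. We then test the Toda lattice equation and the determinant structure on the smallest examples. In this section the $\mu_a$ may be any real numbers.

\subsection{Representations of the Partition Function}

Let $\tau_a=\prod_{a'\ne a}(\mu_a-\mu_{a'})$, so that $\tau_a+\tau_{a'}=(\mu_a-\mu_{a'})^2$ for $a\neq a'$. Denote by $U_{aa}$ the diagonal block of the flavors in group $a$. Since the rows and columns of $U$ are unit vectors,
\begin{equation}\label{T}
T=\frac14\sum_{f,f'}(B_f-B_{f'})^2|U_{ff'}|^2=\frac12\sum_{a=1}^3\tau_a\bigl(n_a-\Tr U_{aa}U_{aa}^\dagger\bigr).
\end{equation}
In class A we write $Q=2P-1$, with $P$ a projection of rank $n/2$. Then $T=2\sum_a\tau_a\Tr(P_{aa}-P_{aa}^2)$.

At $g=0$ the integrals have standard character expansions \cite{Bal,For}. Let $s_\lambda$ be the Schur polynomial, $h_\lambda$ the product of the hook lengths, and $(x)_\lambda=\prod_{(i,j)\in\lambda}(x+j-i)$. With sums over partitions of at most $n$ rows,
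\begin{align}
\int dU\,{\det}^\nu U\,e^{\Tr(AU^\dagger+A^\dagger U)}&=\frac{{\det}^\nu A}{(n)_{(\nu^n)}}\,\Psi^{\rm AIII}(u),
&\Psi^{\rm AIII}&=\sum_\lambda\frac{s_\lambda(u)}{h_\lambda\,(n+\nu)_\lambda},\label{char1}\\
\int dQ\,e^{-\Tr AP}&=\Psi^{\rm A}(u),
&\Psi^{\rm A}&=\sum_\lambda\frac{(-1)^{|\lambda|}(n/2)_\lambda\,s_\lambda(u)}{h_\lambda\,(n)_\lambda}.\label{char2}
\end{align}
In (\ref{char1}), $A$ is complex and the $u_f$ are the eigenvalues of $AA^\dagger$. In (\ref{char2}), $A$ is Hermitian with eigenvalues $u_f$.

Take $A$ block diagonal. The flat Laplacian in the block $A_{aa}$ inserts $\Tr U_{aa}U_{aa}^\dagger$ in (\ref{char1}) and $\Tr P_{aa}^2$ in (\ref{char2}). We write $\Delta(u)=\prod_{i<j}(u_i-u_j)$, let $\Delta_a$ be this product for the variables of group $a$, and define
\begin{equation}\label{L}
\cL_a=\Delta_a^{-1}\sum_{f\in a}\ell_{u_f}\,\Delta_a,\qquad
\ell_u=\begin{cases}u\partial_u^2+(\nu+1)\partial_u&\text{(AIII)},\\ \partial_u^2+\partial_u&\text{(A)}.\end{cases}
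\end{equation}
By the usual formulas for radial Laplacians, $\cL_a$ acting on $\Psi$ inserts $\Tr U_{aa}U_{aa}^\dagger$ in class AIII and $\Tr(P_{aa}^2-P_{aa})$ in class A. As power series in $g$ and the masses, we obtain
\begin{equation}\label{heat}
Z=\frac{\prod_f(m_f/2)^\nu}{(n)_{(\nu^n)}}\,e^{\frac g2\sum_a\tau_a(n_a-\cL_a)}\Psi^{\rm AIII}\Big|_{u=m^2/4},
\qquad
\cZ=e^{-\Tr M}\,e^{-2g\sum_a\tau_a\cL_a}\Psi^{\rm A}\Big|_{u=-2m}.
\end{equation}

Finally, let $n=2r$ and split $P$ into four blocks of size $r\times r$. Its two diagonal blocks have the joint distribution of
\begin{equation}\label{W}
1-WW^\dagger\quad\text{and}\quad W^\dagger W,\qquad W\text{ uniform in the ball }\|W\|\le1,
\end{equation}
where $W$ is a complex $r\times r$ matrix. Indeed, $P$ projects on the first $r$ columns of a Haar unitary matrix. The lower half $C$ of these columns is uniform in the ball \cite{Col}. The upper half is $V\sqrt{1-C^\dagger C}$ with an independent Haar unitary $V$, and $W=VC^\dagger$ has the stated properties. The eigenvalues $\xi_i$ of $WW^\dagger$ have a density proportional to $\Delta(\xi)^2$ on $[0,1]^r$.

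\subsection{The Toda Lattice Equation}

Let $\nu=0$. Denote by $Z_j$ the integral (\ref{Z}) with $j$ flavors of mass $2\sqrt u$ at $\mu_1$, $j$ flavors of mass $2\sqrt v$ at $\mu_2$, and one flavor of mass $2\sqrt w$ at $\mu_3$. The Toda lattice equation at $j=1$ says that
\begin{equation}
\mathcal R=\frac{Z_1Z_{1,uv}-Z_{1,u}Z_{1,v}}{Z_2Z_0}
\end{equation}
does not depend on the masses. Here subscripts after the comma denote derivatives. The equation is known to hold if $\mu_3=\mu_1$ or $\mu_3=\mu_2$ \cite{AFV,AOSV}, and in particular at $g=0$.

At $g=0$, formula (\ref{char1}) shows that $Z_1$ is symmetric in $u,v,w$, and that its coefficients of $w$, $uw$, $u^2w$, $uvw$, $u^2vw$ are
\[
\frac13,\quad\frac18,\quad\frac1{60},\quad\frac7{120},\quad\frac{37}{4320}.
\]
The coefficients of $u$, $w$, $uw$ in $Z_2$ are $\frac25$, $\frac15$, $\frac1{12}$, and $Z_0=1+w+\cdots$. It follows that $\mathcal R=\frac1{72}$ at $g=0$.

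By (\ref{T}), the term of order $g$ in $\log\mathcal R$ is $g\sum_a\tau_aE_a$, with $E_a$ independent of the chemical potentials. The choice $\mu_3=\mu_2$ leaves only $\tau_1$, so $E_1$ is a constant. The same holds for $E_2$. The term $E_3$ comes from the variation $\frac12(1-\ell_w)Z_j$. Using $\ell_w(FG)=F\ell_wG+G\ell_wF+2w\,\partial_wF\,\partial_wG$ and $\mathcal R=\frac1{72}$, we find
\[
E_3=w\,\frac{72\,(Z_{1,w}Z_{1,uvw}-Z_{1,uw}Z_{1,vw})-Z_{2,w}Z_{0,w}}{Z_2Z_0}\bigg|_{g=0}.
\]
At $v=w=0$ and to first order in $u$, the fraction equals
\[
\frac{(\frac{11}{40}+\frac u9)-(\frac15+\frac u{12})}{1+\frac25u}=\frac3{40}-\frac u{450}.
\]
This proves the following result.

\begin{theorem}\label{toda}
For $\nu=0$, the coefficient of $g\,u\,w$ in $\log\mathcal R$ is $-(\mu_3-\mu_1)(\mu_3-\mu_2)/450$. If $\mu_3\notin\{\mu_1,\mu_2\}$, the Toda lattice equation therefore fails at first order in $g$, even if its constant is allowed to depend on $g$ and $w$.
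\end{theorem}

\subsection{The Partition Function for Four Flavors}

Take two flavors with masses $x,x'$ at $\mu_1$, one flavor with mass $m_2$ at $\mu_2$, and one with mass $m_3$ at $\mu_3$. For $\mu_2=\mu_3$, the formula of \cite{AFV} writes $(x^2-x'^2)Z$ as a determinant in which $x$ enters through one row and $x'$ through another. Any finite sum of such determinants has \emph{finite rank}, by which we mean that it is a finite sum of products $\phi(x)\psi(x')$.

\begin{theorem}\label{rank}
Let the three chemical potentials be distinct and let $g\ne0$ be real. Then $(x-x')\cZ$ has infinite rank for all real $(m_2,m_3)$. For every $\nu\ge0$, the function $(x^2-x'^2)Z$ has infinite rank for almost all real $(m_2,m_3)$.
\end{theorem}

\begin{proof}
We use (\ref{W}) with $r=2$. Given the eigenvalues $\xi,\xi'$, the first diagonal entries of $WW^\dagger$ and $W^\dagger W$ are independent and uniform between $\xi$ and $\xi'$. Integrating over them gives
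\[
(x-x')\cZ={\rm const}\cdot e^{x+x'}\int_0^1\!\!\int_0^1d\xi\,d\xi'\,
e^{-2x\xi-2x'\xi'}\,e^{2g\tau_1[\xi(1-\xi)+\xi'(1-\xi')]}\,\cK(\xi,\xi'),
\]
where the constant is nonzero and
\[
\cK(\xi,\xi')=\int_{\xi'}^{\xi}f_2(u)f_3(\xi+\xi'-u)\,du,\qquad f_a(u)=e^{2m_au+2g\tau_au(1-u)} .
\]
Exponentials span a dense subspace of $L^2[0,1]$. Finite rank of $(x-x')\cZ$ would thus imply that the entire functions $\cK(\cdot,\xi')$ span a finite dimensional space $\mathcal V$.

Let $\mathcal F$ be the span of $f_2$ and $f_3$, and put $J=\int_{\xi'}^\xi f_2(u)f_3'(\xi+\xi'-u)du$. As functions of $\xi$ and modulo $\mathcal F$, we have
\[
\partial_\xi\cK\equiv\partial_{\xi'}\cK\equiv J\equiv\int_{\xi'}^\xi f_2'(u)f_3(\xi+\xi'-u)\,du .
\]
Because $f_a'/f_a={\rm const}-4g\tau_au$, adding $\tau_2$ times $J$ and $\tau_3$ times the last integral gives
\[
(\tau_2+\tau_3)J\equiv\bigl[{\rm const}-4g\tau_2\tau_3(\xi+\xi')\bigr]\cK .
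\]
Now $\partial_{\xi'}\cK\in\mathcal V$ and $g\tau_2\tau_3\ne0$. Hence both $\partial_\xi\mathcal V$ and $\xi\mathcal V$ lie in $\mathcal V+\mathcal F$.

The space $\mathcal M=\mathbb C[\xi]\mathcal F$ is stable under $\xi$ and $\partial_\xi$. So $(\mathcal V+\mathcal M)/\mathcal M$ is a finite dimensional representation of $[\partial_\xi,\xi]=1$, and taking the trace shows that it is zero. Thus $\mathcal V\subset\mathcal M$. A basis of $\mathcal F$ is linearly independent over $\mathbb C[\xi]$, so the elements of $\mathcal M$ have a well defined degree. A nonzero element of $\mathcal V$ of maximal degree would violate $\xi\mathcal V\subset\mathcal V+\mathcal F$. Therefore $\cK=0$, which is false.

Suppose next that $(x^2-x'^2)Z$ has finite rank on a set of $(m_2,m_3)$ of positive measure. The rank is then at most some $j$ on a set of positive measure. The minors of order $j+1$ are entire in all masses, so the same bound holds for all complex masses. Shift every mass by $iL$ and let $L\to\infty$. In terms of the eigenvalues $e^{i\theta_f}$ of $U$, the phase is $L\sum_f\cos\theta_f$. A stationary point with $q$ angles equal to $0$ and $4-q$ equal to $\pi$ contributes at order $L^{-[q^2+(4-q)^2]/2}$. The points with $q=2$ dominate, and $L^4Z$ tends to a nonzero constant multiple of $\cZ$. Since the shifted $x^2-x'^2$ is asymptotic to $2iL(x-x')$, the function $(x-x')\cZ$ would have rank at most $j$. This has just been excluded.
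\end{proof}

\section{Evaluation by Determinants}\label{sec:upper}

Here we prove Theorem \ref{main}(a). It is convenient to work with the moments
\begin{equation}\label{mom}
c_{d,l}(m)=\int dU\,{\det}^\nu U\,H^dT^l,\qquad \cC_{d,l}(m)=\int dQ\,H^dT^l ,
\end{equation}
which are rational for rational masses. In appendix \ref{app:A} we show that their exact computation, with $d+l$ counted in the size of the input, is equivalent to the evaluation problem.

Label the groups so that $n_3=k$. By (\ref{heat}), it is enough to evaluate at a rational point the homogeneous part of degree $d$ of
\begin{equation}\label{target}
\cL_1^{l_1}\cL_2^{l_2}\cL_3^{l_3}\Psi,\qquad l_1+l_2+l_3=l .
\end{equation}
We pass to the chiral unitary ensemble with $N$ eigenvalues, with $\nu=0$ in class A. Its partition function, normalized to one at $u=0$, has the expansion \cite{Kaneko,For}
\begin{equation}\label{PsiN}
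\Psi_N(u)={\rm const}\int_{\mathbb R_+^N}d\xi\,\Delta(\xi)^2\prod_{j=1}^N\Bigl[\xi_j^\nu e^{-\xi_j}\prod_f(\xi_j+u_f)\Bigr]
=\sum_\lambda\frac{(-1)^{|\lambda|}(-N)_\lambda\,s_\lambda(u)}{h_\lambda\,(n+\nu)_\lambda}.
\end{equation}
With $\Psi_N$ in place of $\Psi$, the quantity we need is a polynomial in $N$ of degree at most $d+2l$. Comparison with (\ref{char1}) and (\ref{char2}) shows that class AIII is its coefficient of $N^{d+l}$, and that class A is its value at $N=-n/2$. So it suffices to treat $\Psi_N$ for $1\le N\le d+2l+1$.

The operator $\cL_a$ can be moved from the $u_f$ to the $\xi_j$, as in the dualities of \cite{BH}. Let $F=\prod_{f\in a}\prod_j(\xi_j+u_f)$ and $r_{fj}=1/(\xi_j+u_f)$. Direct differentiation gives
\[
\frac{\cL_aF}{F}=\begin{cases}
\sum_fu_f\sum_{j\ne j'}r_{fj}r_{fj'}+\sum_j\xi_j\sum_{f\ne f'}r_{fj}r_{f'j}+(\nu+1)\sum_{f,j}r_{fj}&\text{(AIII)},\\[1mm]
\sum_f\sum_{j\ne j'}r_{fj}r_{fj'}-\sum_j\sum_{f\ne f'}r_{fj}r_{f'j}+\sum_{f,j}r_{fj}&\text{(A)}.
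\end{cases}
\]
Exchanging the roles of $u$ and $\xi$, we see that $\cL_aF=\Delta(\xi)^{-1}\sum_j\tilde\ell_{\xi_j}\Delta(\xi)F$. Here $\tilde\ell=\ell$ in class AIII and $\tilde\ell=-\partial^2+\partial$ in class A. Put $q_a(\xi)=\prod_{f\in a}(\xi+u_f)$. Groups 1 and 2 each absorb one Vandermonde determinant in (\ref{PsiN}), and the Andr\'eief identity gives
\begin{equation}\label{det}
e^{t_1\cL_1+t_2\cL_2}\Psi_N=
\frac{\det\Bigl[\int_0^\infty d\xi\,\xi^\nu e^{-\xi}\,q_3\;e^{t_1\tilde\ell}(\xi^iq_1)\;e^{t_2\tilde\ell}(\xi^jq_2)\Bigr]_{i,j=0}^{N-1}}
{\det\bigl[(n+\nu+i+j)!\bigr]_{i,j=0}^{N-1}} .
\end{equation}
The exponential series terminate, because $\tilde\ell$ lowers degrees.

No Vandermonde determinant is left for the third group, which we treat by interpolation. Multiply the given values of the $u_f$ in groups 1 and 2 by a variable $\sigma$, which keeps track of their degree. Then (\ref{det}) is a polynomial in $t_1,t_2,\sigma$ and in the $k$ variables of group 3, of degree at most $N$ in each of the latter. All its coefficients follow from $(N+1)^ks^{O(1)}$ rational determinants. We apply $\cL_3^{l_3}$ to this explicit polynomial, at a cost $(N+k)^{O(k)}s^{O(1)}$, and read off (\ref{target}). This proves Theorem \ref{main}(a).

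\section{The Lower Bound}\label{sec:lower}

Consider a graph whose vertices $1,\dots,N$ are divided into nonempty classes $V_1,\dots,V_k$. Let $I$ be the number of ways to choose one vertex from each class so that no two chosen vertices are adjacent. We use two known facts. First, computing $I$ is \#P-hard, since for classes of size two it includes counting the solutions of a monotone 2-SAT formula \cite{Val}. Second, under ETH one cannot decide whether $I>0$ in time $f(k)N^{o(k)}$ for any computable $f$ \cite{CHKX,Cyg}. Parts (b) and (c) of Theorem \ref{main} therefore follow from the next statement.

\begin{theorem}\label{red}
Under the assumptions of Theorem \ref{main}, the number $I$ can be computed in time $N^{O(1)}$, with an exponent independent of $k$, by calls to the evaluation problem in which $n_3=k\le n_1,n_2$.
\end{theorem}

Appendix \ref{app:A} obtains the exact moments (\ref{mom}) from the evaluation problem. Appendix \ref{app:B} obtains the moments of class A from those of class AIII. Neither step changes $n_1,n_2,n_3$. In this section we may thus assume that the $\cC_{d,l}$ with $n_3=k$ are available. We call a quantity \emph{computable} if it can be found from them in time polynomial in the matrix sizes, degrees and bit lengths involved.

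Only differences of chemical potentials enter in $T$, so we set
\[
\mu_1=\alpha,\qquad\mu_2=0,\qquad\mu_3=\beta,\qquad\omega=\beta/\alpha\notin\{0,1\}.
\]

\subsection{Reduction to a Gaussian Model}

Let $b=\diag(b_1,\dots,b_r)$, where the last $k$ entries are $\beta$ and the others are $\alpha$. For a complex $r\times n_2$ matrix $W$ with $n_2\ge r$, put $S=WW^\dagger$ and
\begin{equation}\label{G}
\Theta=\sum_{i,j}(x_i+y_j)|W_{ij}|^2,\qquad K=\Tr(bS)^2,\qquad
G_l(x,y)=\pi^{-rn_2}\int dW\,e^{-\Theta}K^l .
\end{equation}
By Wick's theorem, $\hat G_l=G_l\prod_{i,j}(x_i+y_j)^{2l+1}$ is a polynomial of degree at most $2lrn_2$. It is symmetric in the $y_j$.

\begin{lemma}\label{gauss}
The value of $\hat G_l$ at any rational point is computable.
\end{lemma}

\begin{proof}
First let $n_2=r$. In (\ref{W}) we assign groups 1 and 3 to the first block and group 2 to the second. Then
\[
T=2\Tr B^2P-2\Tr(BP)^2=2\Tr b^2S-2K .
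\]
Each of $\Tr S$, $\Tr b^2S$ and $\Theta$ is, up to a known additive constant, a mass term $H$. Interpolating in the three coefficients of a linear combination of them, we obtain their joint moments with $T$. This gives the Taylor coefficients in $L$ of
\[
F(L)=\int dQ\,e^{-L\Tr S}\,\Theta^dK^l=\int_{[0,1]^r}d\xi\,e^{-L\sum_i\xi_i}\rho(\xi).
\]
Here $\rho$ is proportional to $\Delta(\xi)^2$ times the angular average of $\Theta^dK^l$. It is a polynomial of degree at most $D-r$, where $D=r^2+d+2l$.

Writing each integral as $\int_0^\infty-\int_1^\infty$, we get $F=\sum_{j=0}^re^{-jL}F_j(1/L)$ with polynomials $F_j$ of degree at most $D$. The term $F_0$ is the integral over all $W$, without the constraint $\|W\|\le1$. The function $L^DF$ is annihilated by $\prod_{j=0}^r(\partial_L+j)^{D+1}$. Its first $(r+1)(D+1)$ Taylor coefficients therefore determine all $F_j$ through a rational linear system.

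Dividing $F_0(1)$ by its value for $d=l=0$ gives the average $\langle\Theta^dK^l\rangle$ with the normalized weight $e^{-\Tr S}$. These averages are the Taylor coefficients of
\[
G_l(1+\sigma x,\sigma y)=\sum_d\frac{(-\sigma)^d}{d!}\langle\Theta^dK^l\rangle .
\]
Multiplication by the known denominator yields the polynomial $\hat G_l(1+\sigma x,\sigma y)$. At $\sigma=1$ this is $\hat G_l$ at an arbitrary rational point.

If $n_2>r$, add $r'=n_2-r$ rows with $b_i=\alpha$ and a common value $x_i=x_*$. As $x_*\to\infty$, the enlarged integral is $x_*^{-r'n_2}(G_l+O(1/x_*))$. So $\hat G_l$ is the coefficient of $x_*^{2lr'n_2}$ in the enlarged polynomial, and it is found by interpolation.
\end{proof}

\subsection{The Masses as an Arbitrary Potential}

Replace $\diag(x_i)$ in $\Theta$ by a matrix $X$. The integral of $e^{-\Theta}$ then equals $1/\det q(X)$, with $q(x)=\prod_j(x+y_j)$. Since $K=\sum_{i,j}b_ib_jS_{ij}S_{ji}$, we have the identity of rational functions
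\begin{equation}\label{GD}
G_l=\cD^l\frac1{\det q(X)}\bigg|_{X=\diag(x_i)},\qquad
\cD=\sum_{i,j}b_ib_j\frac{\partial^2}{\partial X_{ij}\partial X_{ji}} .
\end{equation}
From now on the $x_i$ are distinct rational numbers. The eigenvalue $\lambda_i(X)$ near $x_i$ is then a power series in the entries of $X-\diag(x_i)$. For arbitrary power series $w_1(u),\dots,w_r(u)$ we define
\begin{equation}
\Gamma_l(w_1,\dots,w_r)=\cD^l\prod_{i=1}^rw_i\bigl(\lambda_i(X)-x_i\bigr)\bigg|_{X=\diag(x_i)} .
\end{equation}
This is linear in each $w_i$ and depends only on $w_i$ modulo $u^{2l+1}$.

\begin{lemma}\label{jets}
$\Gamma_l$ is computable for all $w_i$ with rational coefficients.
\end{lemma}

\begin{proof}
Suppose first that all $w_i(0)\ne0$. Hermite interpolation gives a monic rational polynomial $q$ of degree $n_2=r(2l+1)$ such that $q(x_i+u)\equiv1/w_i(u)$ modulo $u^{2l+1}$ for every $i$. By (\ref{GD}),
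\[
\Gamma_l=\hat G_l(x,y)\prod_iq(x_i)^{-2l-1},
\]
where the $-y_j$ are the roots of $q$. These roots need not be rational. However, $\hat G_l$ is symmetric in them, so Lemma \ref{gauss} and Lemma \ref{sym} of appendix \ref{app:A} give its value.

In general we add a parameter to all the $w_i$. Then $\Gamma_l$ is a polynomial of degree at most $r$ in this parameter. We interpolate it from values at which no constant term vanishes.
\end{proof}

\subsection{The One-Loop Determinant}

For steep exponential potentials, $\Gamma_l$ is governed by a saddle point. The following lemma is the exact form of this statement, as an identity of formal power series.

\begin{lemma}\label{loop}
There is a formal power series $\Omega(t,z)$ in $t,z_1,\dots,z_r$ such that
\begin{equation}\label{Om}
\sum_{l\ge0}\frac{(t/2)^l}{l!}\Gamma_l(e^{\kappa_1u},\dots,e^{\kappa_ru})=e^{\frac t2\sum_ib_i^2\kappa_i^2}\;\Omega(t,t\kappa).
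\end{equation}
With $v_i=x_i+b_i^2z_i$, its leading term is
\begin{equation}\label{oneloop}
\Omega(0,z)=\prod_{i<j}\frac{v_i-v_j}{x_i-x_j+(b_i-b_j)(b_iz_i+b_jz_j)} .
\end{equation}
\end{lemma}

\begin{proof}
The left side of (\ref{Om}) is the formal Gaussian average of $\exp\sum_i\kappa_i(\lambda_i-x_i)$ over $X=\diag(x_i)+Y$. The only nonzero contractions are $\langle Y_{ij}Y_{ji}\rangle=tb_ib_j$. Perturbation theory in the off-diagonal entries gives $\lambda_i=X_{ii}+\delta_i(X)$, where
\[
\delta_i(X)=\sum_{j\ne i}\frac{X_{ij}X_{ji}}{X_{ii}-X_{jj}}+(\text{terms of degree}\ge3\text{ in the off-diagonal entries}).
\]
The factor $\exp\sum_i\kappa_iY_{ii}$ produces the exponential in (\ref{Om}) and shifts $Y_{ii}$ by $tb_i^2\kappa_i$. With $z=t\kappa$, what remains is
\[
\Omega=\Bigl\langle\exp\Bigl[\frac1t\sum_iz_i\,\delta_i\bigl(\diag(v)+Y\bigr)\Bigr]\Bigr\rangle .
\]
Every term in the exponent has degree at least two in $Y$ and order at least one in $z$. A product of $j$ such terms, of total degree $2e$ in $Y$, carries the power $t^{e-j}$ with $e\ge j$. So $\Omega$ is a power series in $t$ and $z$, and at $t=0$ only the quadratic part
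\[
\frac1t\sum_{i<j}\frac{z_i-z_j}{v_i-v_j}\,Y_{ij}Y_{ji}
\]
contributes. Since $\langle(Y_{ij}Y_{ji})^e\rangle=e!\,(tb_ib_j)^e$, the pair $i<j$ gives the geometric series
\[
\Bigl(1-b_ib_j\frac{z_i-z_j}{v_i-v_j}\Bigr)^{-1}.
\]
This is the corresponding factor in (\ref{oneloop}).
\end{proof}

If $b_i=b_j$, the denominator in (\ref{oneloop}) is the constant $x_i-x_j$. If $b_i=\alpha$ and $b_j=\beta$, it equals $\zeta_i-\zeta_j$, where
\begin{equation}\label{zeta}
\zeta_i=\omega x_i+(1-\omega)v_i\quad(b_i=\alpha),\qquad
\zeta_j=\omega^{-1}x_j+(1-\omega^{-1})v_j\quad(b_j=\beta).
\end{equation}
By linearity we can now superpose many saddle points at once.

\begin{lemma}\label{sum}
For each $i$, let a finite list of rational values $v_i$ with rational weights $\gamma_i(v_i)$ be given. Assume that $\zeta_i\ne\zeta_j$ for all list entries with $b_i\ne b_j$. Then
\begin{equation}\label{Phi}
\Phi=\sum_{v_1,\dots,v_r}\ \prod_i\gamma_i(v_i)\ \frac{\Delta(v_1,\dots,v_r)}{\prod_{b_i=\alpha}\prod_{b_j=\beta}(\zeta_i-\zeta_j)}
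\end{equation}
is computable, in time polynomial in the total bit length of the lists and the $x_i$.
\end{lemma}

\begin{proof}
For each list entry put $z_i=(v_i-x_i)/b_i^2$. With a new variable $\eta$, take
\[
w_i(u)=\sum_{v_i}\gamma_i(v_i)\exp\bigl(\eta z_iu-\tfrac t2b_i^2\eta^2z_i^2\bigr).
\]
By linearity and Lemma \ref{loop},
\[
\sum_l\frac{(t/2)^l}{l!}\Gamma_l(w_1,\dots,w_r)=\sum_v\prod_i\gamma_i(v_i)\;\Omega(t,t\eta z).
\]
Modulo $t^{e+1}$, only $l\le e$ contributes, and the relevant coefficients of the $w_i$ are polynomials of degree $O(e)$ in $t$ and $\eta$. Lemma \ref{jets} and interpolation in these two variables give the coefficient of $t^e\eta^e$, in time polynomial in $e$ and the data. It equals the coefficient of $\sigma^e$ in
\[
\phi(\sigma)=\sum_v\prod_i\gamma_i(v_i)\;\Omega(0,\sigma z).
\]
Let $\Pi(\sigma)$ be the product of the forms $x_i-x_j+\sigma(b_i-b_j)(b_iz_i+b_jz_j)$, taken over all $i<j$ and all pairs of entries of the two lists. It has polynomially many factors, and $\Pi(1)\ne0$. By (\ref{oneloop}), $\Pi\phi$ is a polynomial of degree at most $\deg\Pi+r^2$. It is therefore determined by polynomially many Taylor coefficients of $\phi$, and we obtain $\phi(1)$. Multiplying $\phi(1)$ by the constant denominators $x_i-x_j$ with $b_i=b_j$ gives $\Phi$.
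\end{proof}

Without its denominator, (\ref{Phi}) would be a single determinant, as expected for two chemical potentials.

\subsection{Encoding of a Graph}

We now prove Theorem \ref{red} by choosing the data in (\ref{Phi}). Let the graph have $E$ edges. If $E=0$ there is nothing to compute. Otherwise we may repeat edges so that $E\ge k$, and we count degrees with multiplicity. We use one row with $b_i=\beta$ for each class and two rows with $b_i=\alpha$ for each edge. All calls to the evaluation problem then have $n_3=k\le n_1,n_2$. A rational number $0<\epsilon<1/4$ will be fixed at the end.

The row of the class $V_c$ has the point $x'_c=c/\epsilon$. Its list has one entry for each vertex $a\in V_c$, namely
\[
v'_c(a)=\frac{x'_c-\omega a}{1-\omega},\qquad\text{for which (\ref{zeta}) gives }\zeta=a .
\]

Let the edge $e$ join the vertices $a$ and $a'$. Its two rows have points $x_{e1},x_{e2}$ and the common list $\{v_{e1},v_{e2}\}$, defined by
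\[
\omega x_{e1}=a+\epsilon-h_e,\qquad \omega x_{e2}=a'-2\epsilon-h_e,\qquad
(1-\omega)v_{e1}=h_e+\epsilon,\qquad(1-\omega)v_{e2}=h_e .
\]
We choose the integers $h_e$ one after the other. They have to make all the points $x_{ei},x'_c$ distinct, and all the $v_{ej}$ distinct from each other and from all the $v'_c(a)$. Each step excludes only polynomially many integers. When row $i$ of the edge takes the value $v_{ej}$, the resulting $\zeta^e_{ij}$ and the weight that we assign are
\[
(\zeta^e_{ij})=\begin{pmatrix}a+2\epsilon&a+\epsilon\\ a'-\epsilon&a'-2\epsilon\end{pmatrix},\qquad
\bigl(\gamma_{ei}(v_{ej})\bigr)=\begin{pmatrix}4/3&1/3\\1&1\end{pmatrix}.
\]
No $\zeta^e_{ij}$ is an integer, so the assumption of Lemma \ref{sum} holds. Finally, the entry $v'_c(a)$ gets the weight
\begin{equation}\label{wt}
\Bigl(\frac32\Bigr)^{\deg a}\prod_{e=1}^E\frac{(\zeta^e_{11}-a)(\zeta^e_{22}-a)}{(v_{e1}-v'_c(a))(v_{e2}-v'_c(a))}.
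\end{equation}

Fix a choice of vertices $a_c\in V_c$, and put $\varpi(\zeta)=\prod_c(\zeta-a_c)$. The Vandermonde determinant in (\ref{Phi}) vanishes unless the two rows of each edge take different values. It changes sign when these values are exchanged. The sum over the values of the edge $e$ therefore produces the factor
\[
\frac{4/3}{\varpi(\zeta^e_{11})\varpi(\zeta^e_{22})}-\frac{1/3}{\varpi(\zeta^e_{12})\varpi(\zeta^e_{21})}
=\frac{g_e}{\varpi(\zeta^e_{11})\varpi(\zeta^e_{22})},\qquad
g_e=\frac13\left[4-\frac{\varpi(a+2\epsilon)\,\varpi(a'-2\epsilon)}{\varpi(a+\epsilon)\,\varpi(a'-\epsilon)}\right].
\]
The weights (\ref{wt}) cancel the denominators $\varpi(\zeta^e_{11})\varpi(\zeta^e_{22})$. They also cancel the factors $v_{ej}-v'_c(a_c)$ of the Vandermonde determinant. Dividing $\Phi$ by the known nonzero number
\[
\Delta(v_{11},v_{12},\dots,v_{E1},v_{E2})\prod_{c<c'}\frac{c-c'}{\epsilon(1-\omega)},
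\]
we are left with
\begin{equation}\label{final}
I(\epsilon)=\sum_{a_1\in V_1}\cdots\sum_{a_k\in V_k}\ \prod_c\Bigl(\frac32\Bigr)^{\deg a_c}\ \prod_{c<c'}\Bigl(1-\epsilon\omega\,\frac{a_c-a_{c'}}{c-c'}\Bigr)\ \prod_{e=1}^Eg_e .
\end{equation}

Suppose that $j$ endpoints of $e$ have been chosen. As $\epsilon\to0$, the factor $g_e$ tends to $(4-2^j)/3$, which is $1$, $\frac23$, $0$ for $j=0,1,2$. A choice that contains an edge thus contributes zero. In any other choice, exactly $\sum_c\deg a_c$ edges have $j=1$, and the contribution is one. Hence $I(0)=I$.

It remains to fix $\epsilon$. The ratio in $g_e$ is a product of $2k$ factors, each equal to $2$ or of the form $(j\pm2\epsilon)/(j\pm\epsilon)$ with a nonzero integer $j$. So (\ref{final}) is analytic in the complex disc $|\epsilon|\le1/4$, where $|g_e|\le4^k$ and
\[
|I(\epsilon)|\le A=N^k\,4^{(k+1)E}\,\bigl(1+\lceil|\omega|\rceil N\bigr)^{k^2}.
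\]
The Schwarz lemma gives $|I(\epsilon)-I|\le8A|\epsilon|$. We take $\epsilon=1/(32A)$, which has $N^{O(1)}$ bits because $k\le N$. Lemma \ref{sum} computes $I(\epsilon)$, and $I$ is the nearest integer.

The whole construction is a composition of a fixed number of polynomial time reductions, none of which has an exponent that depends on $k$. This completes the proof of Theorem \ref{red}, and hence of Theorem \ref{main}.

\section{Conclusions and Outlook}\label{sec:conc}

The restriction to two chemical potentials in the determinant formulas of \cite{SV,AFV} reflects a property of the integrals themselves. One flavor at a third value is enough to break the Toda lattice equation at $\nu=0$. For generic masses it also rules out finite sums of determinants with one row for each flavor. With $k$ flavors at the third value, high precision evaluation at nondegenerate masses takes time $s^{O(k+1)}$. The problem is \#P-hard, and under ETH the exponent cannot be reduced to $o(k)$. The reason is visible in (\ref{det}) and (\ref{oneloop}). The unitary ensemble supplies two Vandermonde determinants, which serve two groups of flavors, and a third group leaves a denominator behind.

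Our hard instances use many different masses. We have not determined the complexity of the case with one mass per group, although Theorem \ref{toda} shows that the usual Toda lattice equation does not govern it. We have also not treated bosonic flavors, or given an algorithm for four or more chemical potentials. It would be interesting to know whether the spectral correlation functions at three values of the chemical potential obey a similar lower bound.

\appendix

\section{Exact Moments and Symmetric Polynomials}\label{app:A}

We use repeatedly that a polynomial in a bounded number of variables can be interpolated from its values in time polynomial in its degree and the bit lengths. Rational linear systems can likewise be solved in polynomial time.

\begin{lemma}\label{exact}
In either class, the evaluation problem and the exact computation of the moments (\ref{mom}) at rational masses reduce to each other in polynomial time, with the same $n_1,n_2,n_3$.
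\end{lemma}

\begin{proof}
For masses in $[0,1]$ we have $|H|+|T|\le Cn$, with $C$ depending only on the $\mu_a$. The series $Z=\sum c_{d,l}\,g^l/(d!\,l!)$ can thus be truncated at $d+l=O(n+p)$, which gives one direction.

Conversely, for a small step $h$,
\[
h^{-d-l}\sum_{i=0}^d\sum_{j=0}^l(-1)^{d+l-i-j}\binom di\binom ljZ(ihm,jh)
=\int dU\,{\det}^\nu U\Bigl(\frac{e^{hH}-1}h\Bigr)^d\Bigl(\frac{e^{hT}-1}h\Bigr)^l ,
\]
where the arguments of $Z$ are the masses and the coupling. For $hCn\le1$, the right side differs from $c_{d,l}$ by at most $h(d+l)(2Cn)^{d+l+1}$. So $c_{d,l}$ can be found to any polynomial number of digits.

Its denominator is known in advance. By the Weingarten formula \cite{CS}, the Haar integral of a monomial of degree $j$ in $U$ and degree $j$ in $U^\dagger$ is an integer combination of the numbers $1/(j!\,(n)_\lambda)$. Here $\lambda$ has $j$ boxes and at most $n$ rows, so $j!\,(n)_\lambda$ divides $j!\,((n+j)!)^j$. Only $j\le n\nu+d+2l$ occurs. Including the denominators of the coefficients of $H$ and $T$, we obtain an integer with polynomially many bits whose product with $c_{d,l}$ is an integer. Rounding then gives $c_{d,l}$ exactly.

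Masses outside $[0,1]$ are reached by polynomial extrapolation along a line through the center of the cube. For class A the proof is the same, after writing $Q$ as a Haar conjugate of a fixed diagonal matrix.
\end{proof}

The idea of the next lemma, to expand the roots of a polynomial in power series, is taken from \cite{BJ}.

\begin{lemma}\label{sym}
Let $F(y_1,\dots,y_n)$ be a symmetric rational polynomial of degree at most $D$. Let $q(x)=\prod_j(x+y_j)$ have rational coefficients. Then $F(y)$ can be found from values of $F$ at rational points, in time polynomial in $n$, $D$ and the bit lengths.
\end{lemma}

\begin{proof}
Put $q_0=\prod_{j=1}^n(x+j)$ and write $(1-\sigma)q_0+\sigma q=\prod_j(x+y_j(\sigma))$, with $y_j(0)=j$. The elementary symmetric functions of the $y_j(\sigma)$ are affine in $\sigma$. Hence $F(y(\sigma))$ is a polynomial in $\sigma$ of degree at most $D$.

The series $z=j-y_j(\sigma)$ solves $z=\sigma\phi(z)$, where $\phi(z)=z\,[1-q(z-j)/q_0(z-j)]$ is regular at $z=0$. By Lagrange inversion, its coefficient of $\sigma^i$ is $1/i$ times the coefficient of $z^{i-1}$ in $\phi^i$. So the $y_j(\sigma)$ can be computed modulo $\sigma^{D+1}$ in polynomial time.

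Substituting these truncations in $F$ gives a polynomial of degree at most $D^2$, which we interpolate from rational values of $\sigma$. Its reduction modulo $\sigma^{D+1}$ is $F(y(\sigma))$. We then set $\sigma=1$.
\end{proof}

\section{From Class AIII to Class A}\label{app:B}

In the proof of Theorem \ref{rank}, class A appeared as the limit of class AIII at a large imaginary mass. Here we carry out this limit by exact algebra. We need a bound on orders of vanishing, which follows from a resultant argument that is standard in transcendence theory.

\begin{lemma}\label{zero}
If $R(L,f)$ is a nonzero polynomial of total degree $D$, then $R(L,I_1(L)/I_0(L))$ vanishes at $L=0$ to order at most $D(D+2)$.
\end{lemma}

\begin{proof}
The ratio $f=I_1/I_0$ of Bessel functions solves $Lf'=L-f-Lf^2$. This Riccati equation has no algebraic solution, because Bessel's equation of order zero has no nonzero Liouvillian solution \cite{Kol}. The bound $D(D+2)$ is superadditive, so we may assume that $R$ is irreducible. We may also assume that it involves $f$.

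Let $\tilde R=L\partial_LR+(L-f-Lf^2)\partial_fR$, which has degree at most $D+2$. If $R$ divided $\tilde R$, a root of $R$ would be an algebraic solution of the Riccati equation. So the resultant of $R$ and $\tilde R$ with respect to $f$ is a nonzero polynomial in $L$. Its degree is at most $D(D+2)$, and it lies in the ideal generated by $R$ and $\tilde R$. At $f=I_1/I_0$ we have $\tilde R=L\,dR/dL$. Therefore $\tilde R$, and with it the resultant, vanishes at least to the order of $R$.
\end{proof}

\begin{lemma}\label{AIIItoA}
Let $n=2r$. For any fixed $\nu\ge0$, the moment $\cC_{d,l}(m)$ can be found in polynomial time from moments of class AIII with the same $n_1,n_2,n_3$.
\end{lemma}

\begin{proof}
Let $\chi$ be the average of ${\det}^\nu U\,H^dT^l$ over the conjugacy class of $U$. It is a symmetric Laurent polynomial in the eigenvalues $z_i$ of $U$. At the point where $r$ eigenvalues are $1$ and $r$ are $-1$, it equals $(-1)^{\nu r}\cC_{d,l}(m)$. Write
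\[
\frac1{n!}\,\chi(z)\prod_{i\ne i'}(1-z_i/z_{i'})=\sum_{\bf j}a_{\bf j}\,z_1^{j_1}\cdots z_n^{j_n},\qquad|j_i|\le J=d+l+\nu+n .
\]
Weyl's integration formula gives
\[
F(L)=\int dU\,\chi\;e^{\frac L2\Tr(U+U^\dagger)}=\sum_{\bf j}a_{\bf j}\prod_iI_{j_i}(L).
\]
The Taylor coefficients of $F$ are available. Indeed, $\binom{d+i}iF^{(i)}(0)$ is the coefficient of $L^i$ in $c_{d+i,l}(m+L)$, where all masses are shifted by $L$.

Every solution of the Bessel recursion $C_{j-1}-C_{j+1}=(2j/L)C_j$ is a combination of $C_0$ and $C_1$. The coefficients are universal polynomials in $1/L$ of degree at most $|j|$. Hence there are polynomials $R_i$ of degree at most $nJ$ such that
\begin{equation}\label{univ}
\sum_{\bf j}a_{\bf j}\,C_{j_1}\cdots C_{j_n}=\sum_{i=0}^nR_i(1/L)\,C_0^{\,n-i}C_1^{\,i}
\end{equation}
for every solution. Take $C_j=I_j(L)$ and $D=nJ+n$. By Lemma \ref{zero}, the first $D(D+2)+1$ Taylor coefficients of $L^{nJ}F/I_0^n$ determine the $R_i$ uniquely. We find them by solving a rational linear system.

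We now evaluate (\ref{univ}) on another solution. Let $A_j(1/L)$ be Hankel's asymptotic series for $\sqrt{2\pi L}\,e^{-L}I_j(L)$, which has explicit rational coefficients. For any $y$, the formal series
\[
C_j=y\,A_j(1/L)+(-1)^jA_j(-1/L)
\]
satisfy the recursion. The map $z^j\mapsto(\pm1)^jA_j(\pm1/L)$ is the formal saddle point expansion at $z=\pm e^{i\theta}$, $\theta=0$. It sends $\theta^{2q}$ to $(2q-1)!!\,(\pm L)^{-q}(1+O(1/L))$ and odd powers to zero.

The coefficient of $y^r$ on the left of (\ref{univ}) is a sum of $\binom nr$ equal terms, in each of which $r$ eigenvalues are expanded at $1$ and $r$ at $-1$. There $\prod_{i\ne i'}(1-z_i/z_{i'})$ begins with $4^{r^2}\Delta(\theta_1,\dots,\theta_r)^2\Delta(\theta_{r+1},\dots,\theta_n)^2$. The standard Gaussian average of $\Delta^2$ in $r$ variables is $\prod_{j=1}^rj!$. The coefficient of $y^r$ is therefore
\[
(-1)^{\nu r+r(r-1)/2}\;4^{r^2}\Bigl(\prod_{j=1}^{r-1}j!\Bigr)^2L^{-r(r-1)}\,\bigl[\cC_{d,l}(m)+O(1/L)\bigr].
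\]
The right side of (\ref{univ}) is known and can be expanded to this order in polynomial time. This gives $\cC_{d,l}(m)$.
\end{proof}

\end{document}
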